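# Fair and Private Federated Learning Needs Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust federated learning when the server sees only Gaussian-noised sums of client messages, the usual combination of secure aggregation and client-level differential privacy. Clients may compute anything, send messages of any length, and take part in every round. On quadratic losses whose average can be minimized in one round, we prove that minimizing the mean loss of the worst $k$ clients takes $\tilde\Theta(\varepsilon^{-1/3})$ rounds when $k/N$ is small. For the worst 20% of the clients, polynomially many rounds are necessary for every polynomial number of clients $N$. The lower bounds follow from a general indistinguishability theorem for interactive noisy aggregation. The theorem also separates this model exponentially from central differential privacy, however many rounds are used.

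## 1 Introduction

A model trained on the average client loss can serve some clients badly. Distributionally robust objectives (DRO) address this by letting an adversary weight the $N$ clients:

$$\min_x\ \max_{\lambda\in\Lambda}\ \sum_{i=1}^N\lambda_i f_i(x)-\psi(\lambda).\tag{1.1}$$

Yu, Karimireddy, Ma and Jordan (2023) asked whether (1.1) can be optimized as fast as the average. Their algorithm, SCAFF-PD, is intended to work with secure aggregation, and they name the combination of DRO with privacy as a direction for future work.

SCAFF-PD shows the server every client's loss, and its aggregation weights may concentrate on a single client. The round-optimal method of Lan and Zhang (2022) shows the server every client's gradient. A private system releases only noisy sums to which each client contributes a bounded amount. With enough clients, this restriction costs the average objective no extra rounds. We therefore ask:

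> *If the server sees only private aggregates, can a fair model be trained in as few rounds as an average one?*

### 1.1 Our Contributions

The answer is no. The table shows the round complexity for losses $f_i(x)=\langle a_i,x\rangle+b_i+\frac12\|x\|^2$, with sufficiently many clients.

| Objective | What the server sees | Rounds |
|---|---|---|
| Average | private aggregates | $1$ |
| Worst $k$ clients | individual messages | $1$ |
| Worst $k$ clients, small $k/N$ | private aggregates | $\tilde\Theta(\varepsilon^{-1/3})$ |
| Worst 20%, $N\le\varepsilon^{-C}$ | private aggregates | at least $\varepsilon^{-\Omega(1/C)}$ |

**Framework.** We prove an indistinguishability theorem for protocols that repeatedly release noisy sums over the same clients (Theorem 5.1). It holds at the noise level of central privacy and does not depend on message length. To our knowledge, earlier theorems of this kind require local privacy or a single pass over the clients.

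**Lower bounds.** We deduce the two lower bounds in the table (Theorems 5.3 and 5.4). They make no oracle or linear-span assumption. Local steps, control variates, second-order information and sketching therefore cannot evade them.

**Algorithm.** We give a private protocol that uses $\tilde O(\sqrt\kappa+\varepsilon^{-1/3})$ rounds for losses with condition number $O(\kappa)$ (Theorem 5.6). Hence the exponent $1/3$ is optimal.

## 2 Related Work

**Fairness in FL.** Mohri et al. (2019) introduced the worst-client objective, and Pillutla et al. (2021) studied its superquantile relaxation. Deng et al. (2020), Lan and Zhang (2022), Yu et al. (2023) and Bai et al. (2026) reduce the communication of robust training, without differential privacy.

**Private aggregation.** Clipping, summing and adding Gaussian noise is the standard route to client-level privacy (McMahan et al., 2018; Kairouz et al., 2021). The closest result to Theorem 5.1 is due to Cheu and Ullman (2021). They replace one client at a time to prove lower bounds for pan-private and one-round robust shuffle protocols. We start from the same replacement idea and use an $L_2$ version of their correlation condition. Their theorem cannot extend to all interactive protocols, since two shuffle rounds can emulate a trusted curator (Beimel et al., 2020). Our proof uses the additive Gaussian structure.

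**Rounds under local privacy.** Smith et al. (2017) proved round lower bounds for algorithms with local oracle access to the losses. Dagan and Feldman (2020) ruled out arbitrary sample-efficient one-round local protocols for convex linear models. They use the simulation of local protocols by statistical queries (Kasiviswanathan et al., 2011). That simulation does not apply here, because our noise is far below the sampling error and the clients become dependent given the transcript.

**Oracle complexity.** Our exponent is the strongly convex counterpart of the exponent $2/3$ for matrix games with matrix-vector queries (Kornowski and Shamir, 2024; Karmarkar et al., 2026; Wu and Fang, 2026). Our hard instance uses a chain of differences, as Kornowski and Shamir do. It hides each link by moment matching, an idea from statistical-query lower bounds (Diakonikolas et al., 2017). Our algorithm adapts the ball acceleration of Carmon et al. (2020, 2021), with the accelerated proximal point method of Güler (1992) as its outer loop.

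## 3 Problem Setup

**Notation.** The norm $\|\cdot\|$ is Euclidean, also for tensors. For a signed measure $\nu$ on a finite set, $\nu(g)=\sum_z\nu(z)g(z)$. The notation $\tilde O$ hides factors polylogarithmic in $N$, $\kappa$ and $1/\varepsilon$.

**Choosing $\psi$ and $\Lambda$.** We take $\psi=0$ and let $\Lambda$ consist of the probability vectors with entries at most $1/k$, where $1\le k\le N/2$. This gives the superquantile (CVaR) objective

$$F_k(x)=\max_{|I|=k}\ \frac1k\sum_{i\in I}f_i(x),\qquad x\in\mathbb R^d .$$

Remark 5.5 treats other choices.

**Definitions and assumptions.**

**Assumption 3.1 (Losses).** Each loss is $f_i=\ell_i+\frac12\|\cdot\|^2$, where $\ell_i$ is convex and twice continuously differentiable. Moreover $|\ell_i(0)|\le1$, $\|\nabla\ell_i\|\le1$ and $\nabla^2\ell_i\preceq\kappa I$, with $\kappa\ge1$.

For $G$-Lipschitz, $L$-smooth losses with ridge parameter $\mu$, rescaling replaces $\varepsilon$ by $\mu\varepsilon/G^2$ and gives $\kappa=\max\{1,L/\mu\}$.

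**Definition 3.2 ($B$-private protocol).** In round $r=1,\dots,T$, the server chooses functions $\phi_{i,r}$ from client data to $\mathbb R^D$. The choice may depend on public coins and on $y_1,\dots,y_{r-1}$. If client $i$ holds data $z_i$, the server receives

$$y_r=\sum_{i=1}^N\phi_{i,r}(z_i)+\xi_r,\qquad \xi_r\sim\mathcal N(0,I_D)\ \text{ independently}.$$

The only restriction is that $\sum_r\|\phi_{i,r}(z)\|^2\le B$ for every client $i$, data value $z$ and history. The length $D$ is arbitrary. The output is a function of the coins and the transcript.

Such a protocol is $2B$-zCDP at the client level (Bun and Steinke, 2016; Feldman and Zrnic, 2021). Clipping to norm $1$ and adding noise of variance $\sigma^2$ in each of $T$ rounds corresponds to $B=T/\sigma^2$. Stateful clients are included, since their state is a function of their data and the history. Private coins are also covered by our lower bounds, because revealing them only helps the server.

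For optimization, the data of client $i$ is its function $f_i$. A protocol is *$\varepsilon$-accurate* if, on every instance, its output satisfies $F_k(\hat x)-\min F_k\le\varepsilon$ with probability at least $2/3$.

If the $\ell_i$ are affine, the average loss is minimized at $-\frac1N\sum_i\nabla\ell_i$. One $B$-private round then achieves expected excess average loss $d/(2BN^2)$.

## 4 AggBall: Ball Acceleration from Private Aggregates

**Smoothing.** Let $\mathrm{Ent}$ be the binary entropy. For $\gamma>0$, define

$$S(x)=\tfrac12\|x\|^2+\max\Big\{\frac1k\sum_i\big[w_i\ell_i(x)+\gamma\,\mathrm{Ent}(w_i)\big]:\ w\in[0,1]^N,\ \sum_iw_i=k\Big\}.$$

By concavity of entropy, $0\le S-F_k\le\gamma\log(eN)$. The maximizer is $w_i=(1+e^{(\eta-\ell_i(x))/\gamma})^{-1}$, where the threshold $\eta$ makes the weights sum to $k$. With $\omega_i=w_i(1-w_i)$, differentiation gives

$$\nabla S=x+\frac1k\sum_iw_i\nabla\ell_i,\qquad \nabla^2S=I+\frac1k\sum_iw_i\nabla^2\ell_i+\Sigma(x),$$

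$$u^\top\Sigma(x)u=\frac1{k\gamma}\min_{c\in\mathbb R}\sum_i\omega_i\big(\langle\nabla\ell_i(x),u\rangle-c\big)^2 .$$

**Local weights.** Given $\eta$, each client computes its own weight. If clients report on a grid of thresholds, one round estimates $\nabla S(x)$ and $\Sigma(x)$ to accuracy $\delta$ (Lemma C.1). We take $\delta=(\varepsilon/(\kappa\log(eN)))^{C_0}$ for a large absolute constant $C_0$.

> **Algorithm 1: AggBall.** Start at $x=0$. For $\Delta=\frac12,\frac14,\dots$ while $\Delta>\varepsilon$:
>
> 1. Set $\gamma=\Delta/(4\log(eN))$, $r=\min\{\gamma,\sqrt{\gamma/\kappa}\}$, $K=\lceil\max\{\sqrt\kappa,(\Delta/r^2)^{1/3}\}\rceil$ and $x_0=p_0=x$.
> 2. For $t=0,\dots,12K-1$, set
> $$c_t=(1-\tfrac1K)x_t+\tfrac1Kp_t,\qquad x_{t+1}=\mathrm{Prox}(c_t),\qquad p_{t+1}=p_t+K(x_{t+1}-c_t).$$
> 3. Replace $x$ by the average of $x_0,\dots,x_{12K-1}$.

> **Algorithm 2: Prox$(c)$.** For $\varrho=r,2r,4r,\dots$:
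>
> 1. Start at $x=c$ and repeat $\Theta((\varrho/r)\log(1/\delta))$ times: obtain estimates $\hat g$ of $\nabla S(x)$ and $\hat\Sigma$ of $\Sigma(x)$, then add to $x$ the minimizer of
> $$\langle\hat g+K^2(x-c),u\rangle+48\,u^\top(\hat\Sigma+K^2I)u\quad\text{over }\|u\|\le r,\ \|x+u-c\|\le\varrho .$$
> 2. If $\|x-c\|\le3\varrho/4$, return $x$.

## 5 Theoretical Analysis

Section 5.1 states the general theorem, Section 5.2 applies it to fair objectives, and Section 5.3 gives the matching upper bound. The main proofs are in the appendices.

### 5.1 Indistinguishability under Interactive Aggregation

We consider data distributions built by adding one hidden perturbation at a time.

**Condition 5.1.** Client data lie in a finite set with a fixed probability measure $U$. Let $v=(v_1,\dots,v_{n+1})$ be a finitely valued random parameter. For $j=0,\dots,n$, let $\mathbf P^j=\bigotimes_iP_i^j$ be a law of the data determined by $v_1,\dots,v_{j+1}$. The differences $\nu_i^j=P_i^j-P_i^{j-1}$ satisfy

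$$\mathbb E\big[\nu_i^j(g)^2\mid v_1,\dots,v_{j-1}\big]\le\theta_j^2\,U(g^2)$$

for all $i$, all $j\ge1$ and all real functions $g$.

**Theorem 5.1.** *Assume Condition 5.1, and run a $B$-private protocol with at most $n$ rounds. The total variation distance between the laws of $(v,\text{coins},\text{transcript})$ under $\mathbf P^n$ and under $\mathbf P^{n-1}$ is at most*

$$3\sum_{j=1}^n(N\theta_j)^{2/3}\qquad\text{if }B\le\tfrac1{20}.$$

*For every $B$, it is at most $5e^BN\sum_j\theta_j^{c_B}$, where $c_B=e^{-16B}/4$.*

With a single perturbation, the bound does not depend on the number of rounds.

**Corollary 5.2.** *Let $B\le1/20$, and allow any number of rounds.*

- *(Selection.) Suppose the clients hold independent samples from $\{\pm1\}^d$ with independent coordinates, one of mean $1/2$ and the rest of mean $0$. Finding the biased coordinate with probability $2/3$ requires $N=\Omega(\sqrt d)$.*
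- *(Parities.) Suppose each client holds one uniformly random example labelled by an unknown parity on $d$ bits. Identifying the parity with probability $2/3$ requires $N=\Omega(2^{d/2})$.*

*Proof.* Let $v_1,\dots,v_n$ be constant, and let $v_{n+1}$ be the uniformly random hidden index. Let $P_i^j=U$ be uniform for $j<n$, so that $\theta_j=0$ for $j<n$. Parseval's identity gives $\theta_n\le d^{-1/2}$ and $\theta_n\le2^{-d/2}$, respectively. Under $\mathbf P^{n-1}$ the output is independent of the index. ∎

A trusted curator needs only $O(\log d)$ and $O(d)$ clients for these tasks. The separations of Cheu and Ullman (2021) therefore survive unlimited interaction in this model.

### 5.2 Lower Bounds for Fair Objectives

Both theorems hold even when all the $\ell_i$ are affine.

**Theorem 5.3.** *Let $B\le1/20$, $0<\beta\le1/2$ and $\varepsilon\le2^{-13}\beta^2$. Suppose that*

$$k\ge50/\varepsilon,\qquad d\ge(\log N)/\varepsilon,\qquad N\ge d^{\,9\log k/\log(1/\beta)} .$$

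*Then every $\varepsilon$-accurate $B$-private protocol uses at least $\lfloor(\beta^2/(1024\varepsilon))^{1/3}\rfloor$ rounds.*

Let $k$ be any polynomial in $1/\varepsilon$ that is at least $50/\varepsilon$. The choice $\beta=1/2$ gives $\lfloor\varepsilon^{-1/3}/16\rfloor$ rounds, with $\log N=O(\log^2(1/\varepsilon))$. For a small constant $s>0$, the choice $\beta=\varepsilon^s$ gives $\Omega(\varepsilon^{-(1-2s)/3})$ rounds, with polynomially many clients.

**Theorem 5.4.** *For every $B>0$ there is $c>0$ with the following property. Fix $\alpha\in(0,1/2]$ and $C\ge1$, and let $\varepsilon$ be sufficiently small. If $\varepsilon^{-1}\le N\le\varepsilon^{-C}$, $k=\lfloor\alpha N\rfloor$ and $d=\lceil\varepsilon^{-1/2}\rceil$, then every $\varepsilon$-accurate $B$-private protocol uses at least $\varepsilon^{-c/C}$ rounds.*

**Remark 5.5.** The same proofs apply to (1.1) under three conditions: $\Lambda$ lies in the simplex and contains the uniform weights on every $k$-set, $\psi\ge0$, and $\psi\le\varepsilon/2$ on those weights. This includes the $\chi^2$ penalty $\frac\rho{2N}\sum_i(N\lambda_i-1)^2$ used by Yu et al. (2023), for $\rho\le\varepsilon k/N$.

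### 5.3 Matching Upper Bound

**Theorem 5.6.** *There is an absolute constant $C_1$ with the following property. Let $\varepsilon\le1/2$, let Assumption 3.1 hold, and suppose that*

$$k\ge B^{-1/2}\big(d\kappa\log(eN)/\varepsilon\big)^{C_1}.$$

*Then AggBall is an $\varepsilon$-accurate $B$-private protocol with $\tilde O(\sqrt\kappa+\varepsilon^{-1/3})$ rounds.*

**Corollary 5.7.** *Suppose that $\kappa\le\varepsilon^{-2/3}$ and that the hypotheses of Theorem 5.3 (with $\beta=1/2$) and Theorem 5.6 hold. Then the optimal number of rounds is $\tilde\Theta(\varepsilon^{-1/3})$.*

For fixed $B\le1/20$, these hypotheses hold together for suitable $d=\tilde O(1/\varepsilon)$, $k=\mathrm{poly}(1/\varepsilon)$ and $\log N=O(\log^2(1/\varepsilon))$.

## 6 Conclusions

Under private Gaussian aggregation, fairness costs polynomially many rounds on problems whose average objective costs one. We determined this cost up to logarithmic factors for small $k/N$, $B\le1/20$ and $\kappa\le\varepsilon^{-2/3}$.

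For a fixed fraction of the clients, the exponent remains open between $\Omega(1/C)$ and $1/3$. AggBall also sends long messages, and we do not know whether $O(d)$ numbers per round suffice. Finally, the lower bounds assume that the noisy sum is the only channel out of the clients. They do not apply to general secure multiparty computation, which can emulate a trusted curator.

## A Technical Lemmas and Proof of Theorem 5.1

Replacing clients one at a time runs into a circularity. Once some clients carry a perturbation, later queries may depend on it, and Condition 5.1 no longer applies to those queries. We define a quantity $V_j$ that measures how visible perturbation $j$ is, and we damp each execution by $e^{-V_j/\tau_j}$. The damping factor itself depends on the data. The main point is that $V_j$ also controls this dependence.

Pad the protocol to $n$ rounds with zero messages. When considering $j$ rounds, write $\Phi_i(z)=(\phi_{i,r}(z))_{r\le j}$, so that $\|\Phi_i(z)\|^2\le B$. Let $\pi$ be the standard Gaussian density, and put

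$$L_u(h)=\pi(u-h)/\pi(u)=\exp\big(\langle u,h\rangle-\tfrac12\|h\|^2\big).$$

**Lemma A.1.** *Let $h=(h_r)$ be bounded, with $h_r$ determined by the coins, $v$, the data and $\xi_{<r}$. Then $\mathbb EL_\xi(h)=1$. If $\|h\|^2\le B$, then $\mathbb EL_\xi(h)^2\le e^B$.*

*Proof.* Integrate out the $\xi_r$ from last to first. For the second claim, use $L_\xi(h)^2=e^{\|h\|^2}L_\xi(2h)$. ∎

Set $R=1/(2\sqrt B)$. For a power series $g(h)=\sum_l\langle g_l,h^{\otimes l}\rangle$, let $\|g\|_*$ be the infimum of $\sum_lR^{-l}\|g_l\|$ over its representations. This norm is submultiplicative, so $\|e^g\|_*\le e^{\|g\|_*}$. A series of finite norm converges absolutely for $\|h\|\le\sqrt B$.

Fix the coins, $v$ and $y_{<j}$. These fix the functions $\Phi_i$. For $u\in\mathbb R^{Dj}$, define

$$A_{i,l}(u)=\nu_i^j\big(L_u(\Phi_i)\,\Phi_i^{\otimes l}\big),\qquad V_{j,i}(u)=\sum_{l\ge0}R^{2l}\|A_{i,l}(u)\|^2,\qquad V_j=\sum_iV_{j,i}.$$

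The sum over $l$ converges because $R\|\Phi_i\|\le1/2$.

**Lemma A.2 (Self-bounding).** *For every $u$:*

1. *$|\nu_i^j(L_u(\Phi_i)g(\Phi_i))|\le\|g\|_*\sqrt{V_{j,i}(u)}$ for every power series $g$ of finite norm.*
2. *The function $h\mapsto V_{j,i}(u-h)-V_{j,i}(u)$ has $\|\cdot\|_*$-norm at most $(e^{8B}-1)V_{j,i}(u)$.*
3. *If $\|h\|\le\sqrt B$, then $e^{-4B}V_{j,i}(u)\le V_{j,i}(u-h)\le e^{4B}V_{j,i}(u)$.*

*Proof.* Drop the indices $i,j$. The left side of (1) equals $|\sum_l\langle g_l,A_l(u)\rangle|$, and $\|A_l(u)\|\le R^{-l}\sqrt{V(u)}$. This proves (1).

Since $L_{u-h}(\Phi)=L_u(\Phi)e^{-\langle h,\Phi\rangle}$, we have

$$A_l(u-h)=\sum_{p\ge0}\frac{(-1)^p}{p!}A_{l+p}(u)[h^{\otimes p}],$$

where the brackets contract $p$ indices. Therefore

$$V(u-h)=\sum_{p,p'\ge0}\frac{(-1)^{p+p'}}{p!\,p'!}\big\langle Z_{p,p'},h^{\otimes(p+p')}\big\rangle .$$

Here $Z_{p,p'}$ is the sum over $l$ of $R^{2l}$ times the contraction of $A_{l+p}(u)$ with $A_{l+p'}(u)$ along $l$ indices. Each contraction is a matrix product, and the Frobenius norm is submultiplicative. By Cauchy–Schwarz,

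$$\|Z_{p,p'}\|\le\sum_lR^{2l}\|A_{l+p}(u)\|\,\|A_{l+p'}(u)\|\le R^{-(p+p')}V(u).$$

Also $Z_{0,0}=V(u)$. The other terms have total $\|\cdot\|_*$-norm at most $(e^{2/R^2}-1)V(u)$, which is (2). Evaluating the series at $\|h\|\le\sqrt B$ gives $V(u-h)\le e^{2\sqrt B/R}V(u)=e^{4B}V(u)$. Exchanging $u$ and $u-h$ completes (3). ∎

Given numbers $\tau_j>0$, put

$$\Gamma_j=\sum_{s\le j}V_s(\xi_{\le s})/\tau_s .$$

This is a function of the coins, $v$, $y_{<j}$ and $\xi_{\le j}$. Write $\mathbb E_j$ for expectation when the data have law $\mathbf P^j$.

**Lemma A.3 (Adding one perturbation).** *Let $\Gamma$ be $\Gamma_j$, or $\Gamma_{j+1}$ if $j<n$. Let $E$ be an event determined by the coins, $v$ and $y_{\le j}$. Then*

$$\big|\mathbb E_j[1_Ee^{-\Gamma}]-\mathbb E_{j-1}[1_Ee^{-\Gamma}]\big|\le\delta_j .$$

*One may take $\delta_j=\sqrt{N\tau_j}$ if $B\le1/20$, and $\delta_j=3N\tau_j^{c_B}$ for any $B$ if $\tau_j\le1$.*

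*Proof.* Condition on the coins and $v$. If $\Gamma=\Gamma_{j+1}$, condition also on $\xi_{j+1}$, which is independent of the first $j$ rounds. For fixed $y=y_{\le j}$, regard $\Gamma$ as a function of $\xi=\xi_{\le j}$.

Parts (2) and (3) of Lemma A.2 hold for $\Gamma$. Indeed, they are preserved by nonnegative sums, by adding unused variables, and by setting coordinates of $h$ to zero. In particular,

$$\|e^{-\Gamma(u-\cdot)}\|_*\le\exp\big((e^{8B}-2)\Gamma(u)\big).\tag{A.1}$$

*Step 1: interpolation.* For $t\in[0,1]$, let $P_{i,t}=P_i^{j-1}+t\nu_i^j$, and write $\mathbb E^t$ for the corresponding expectation. The density of $y$ given the data is $\pi(y-\sum_i\Phi_i(z_i))$, where the $\Phi_i$ are the functions selected along $y$. Thus

$$\mathbb E^t[1_Ee^{-\Gamma}]=\int 1_E\sum_{z_1,\dots,z_N}\prod_iP_{i,t}(z_i)\;\big(\pi e^{-\Gamma}\big)\Big(y-\sum_i\Phi_i(z_i)\Big)\,dy .$$

This is a polynomial in $t$. Differentiating its $i$th factor replaces $P_{i,t}$ by $\nu_i^j$. Since $y$ is held fixed, all the functions $\Phi_i$ stay fixed too. Put

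$$u_i=\xi+\Phi_i(z_i),\qquad W_i=\pi(u_i)/\pi(\xi)=L_\xi(-\Phi_i(z_i)).$$

For fixed $y$, the vector $u_i=y-\sum_{i'\ne i}\Phi_{i'}(z_{i'})$ does not depend on $z_i$. We may therefore reinsert an average over $z_i\sim P_{i,t}$, obtaining

$$\frac d{dt}\mathbb E^t[1_Ee^{-\Gamma}]=\sum_i\mathbb E^t[1_EW_iJ_i],\qquad J_i=\nu_i^j\Big(L_{u_i}(\Phi_i)\,e^{-\Gamma(u_i-\Phi_i)}\Big).\tag{A.2}$$

Lemma A.2(1) and (A.1) give

$$|J_i|\le\sqrt{V_{j,i}(u_i)}\,\exp\big((e^{8B}-2)\Gamma(u_i)\big).\tag{A.3}$$

*Step 2: the case $B\le1/20$.* Here $e^{8B}-2\le-1/2$ and $e^{-4B}/2\ge0.4$. By Lemma A.2(3) and $\Gamma\ge V_j/\tau_j$,

$$|J_i|\le e^{2B}\sqrt{V_{j,i}(\xi)}\;e^{-0.4V_j(\xi)/\tau_j}.$$

Apply Cauchy–Schwarz over $i$, and use $\sqrt s\,e^{-0.4s}\le0.7$ for $s\ge0$:

$$\sum_iW_i|J_i|\le0.7\,e^{2B}\sqrt{\tau_j}\Big(\sum_iW_i^2\Big)^{1/2}.$$

By Lemma A.1, the expectation is at most $0.7e^{5B/2}\sqrt{N\tau_j}\le\sqrt{N\tau_j}$.

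*Step 3: general $B$.* Put $a=e^{8B}$. Since $V_{j,i}\le\tau_j\Gamma$, inequality (A.3) gives $|J_i|\le\sqrt{\tau_j}\,e^{a\Gamma(u_i)}$. If $\Gamma(u_i)\le\log(1/\tau_j)/(4a)$, this is at most $\tau_j^{1/4}\le\tau_j^{c_B}$.

Otherwise, Lemma A.2(3) shows that $\Gamma(u_i-\Phi_i(z))\ge\log(1/\tau_j)/(4a^2)$ for every $z$. In that case $|J_i|\le\tau_j^{c_B}\,|\nu_i^j|(L_{u_i}(\Phi_i))$.

By Lemma A.1, both $W_i$ and $W_iL_{u_i}(\Phi_i(z))=L_\xi(\Phi_i(z)-\Phi_i(z_i))$ have mean $1$. The measure $|\nu_i^j|$ has mass at most $2$. So (A.2) is at most $3N\tau_j^{c_B}$ in absolute value.

In both cases, integrate over $t\in[0,1]$ and remove the conditioning. ∎

**Lemma A.4 (Initial visibility).** *Put $\delta_j'=\frac43e^BN\theta_j^2/\tau_j$. Then $\mathbb E_0V_1/\tau_1\le\delta_1'$, and $\mathbb E_{j-2}V_j/\tau_j\le\delta_j'$ for $j\ge2$.*

*Proof.* Under $\mathbf P^{j-2}$, the coins, $y_{<j}$ and $\xi_{\le j}$ are jointly independent of $v$ given $v_1,\dots,v_{j-1}$. For $j=1$ this holds under any data law, because no transcript is involved. Condition on these variables and on $v_{<j}$, and apply Condition 5.1 to each coordinate of $A_{i,l}(\xi)$. Averaging and using Lemma A.1,

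$$\mathbb E\|A_{i,l}(\xi)\|^2\le\theta_j^2B^l\,\mathbb E\,U\big(L_\xi(\Phi_i)^2\big)\le\theta_j^2B^le^B .$$

Now sum over $i$ and $l$, using $R^2B=1/4$. ∎

**Proof of Theorem 5.1.** Let $a_j=\mathbb E_{j-1}e^{-\Gamma_j}$. Lemma A.4 gives $a_1\ge1-\delta_1'$. Lemmas A.3 and A.4 give

$$a_{j+1}\ge\mathbb E_{j-1}e^{-\Gamma_{j+1}}-\delta_j\ge a_j-\delta'_{j+1}-\delta_j .$$

Hence, for every event $E$ determined by $v$, the coins and the transcript,

$$\mathbb E_n1_E\ \ge\ \mathbb E_{n-1}[1_Ee^{-\Gamma_n}]-\delta_n\ \ge\ \mathbb E_{n-1}1_E-(1-a_n)-\delta_n\ \ge\ \mathbb E_{n-1}1_E-\sum_j(\delta_j+\delta_j').$$

A level with $\theta_j=0$ has $\nu_i^j=0$ and contributes nothing. If $B\le1/20$, choose $\tau_j=(N\theta_j)^{4/3}/N$, so that $\delta_j+\delta'_j\le3(N\theta_j)^{2/3}$. For general $B$ we may assume $\theta_j\le1$. Choosing $\tau_j=\theta_j$ gives $\delta_j+\delta_j'\le5e^BN\theta_j^{c_B}$. ∎

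## B Proofs of the Lower Bounds

### B.1 The Hard Instance

We plant $n$ small groups of clients. Group $j$ suffers a high loss if the model has a larger component along $v_j$ than along $v_{j+1}$. A good model must therefore correlate with $v_{n+1}$, but each round exposes only one more group.

**Proposition B.1.** *Let $n,m,t\ge1$ be integers, $0<\beta\le1/2$ and $q>0$. Put $H=4m\log d$ and $M=2e(\beta^2dH)^{m/2}$. Assume:*

- *(C1) $d\ge\max\{H,\,6400(n+1)^2\}$ and $\beta^2d\ge64(n+1)^3\log(300N)$.*
- *(C2) $2nqM\le1$.*
- *(C3) $25600(n+1)^2/\beta^2\le t\le\min\{k/(n+1),\,qN/8\}$.*
- *(C4) With all $\theta_j=2q\beta^m$, an applicable bound in Theorem 5.1 is at most $1/10$.*

*Then every $B$-private protocol with at most $n$ rounds has an instance with affine $\ell_i$ on which, with probability at least $0.8$,*

$$F_k(\hat x)-\min F_k\ge\frac{(\beta t/k)^2}{128(n+1)} .$$

*Proof.* **Step 1: hidden groups.** Let $U$ be uniform on $\{\pm1\}^d$. Draw $v_1,\dots,v_{n+1}$ independently from $U$, and put $\bar v_j=(v_j-v_{j+1})/2$. Let $Q_j$ be the product law on $\{\pm1\}^d$ with mean $\beta\bar v_j$. Writing $z^I=\prod_{s\in I}z_s$, its density with respect to $U$ is $\sum_{I\subseteq[d]}\beta^{|I|}\bar v_j^Iz^I$.

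Let $p_j$ be the part of this sum with $|I|<m$. Then $U(p_j)=1$. Since $\beta^2d\ge1$,

$$U(p_j^2)\le\sum_{l<m}(\beta^2d)^l/l!\le4(\beta^2d)^m .$$

We use hypercontractivity: a polynomial $p$ of degree at most $m$ satisfies $\|p\|_{L_H(U)}\le(H-1)^{m/2}\|p\|_{L_2(U)}$ for $H\ge2$ (O'Donnell, 2014, Theorem 9.21). It gives $\|p_j\|_{L_H(U)}\le M/e$, and therefore

$$U\big(p_j^2\,1_{|p_j|>M}\big)^{1/2}\le Me^{-H/2}\le2e\beta^md^{-m}\le\beta^m .$$

Clip $p_j$ to $[-M,M]$ and add a constant to restore mean $1$. The result $\tilde p_j$ satisfies $|\tilde p_j|\le2M$ and $\|p_j-\tilde p_j\|_{L_2(U)}\le\beta^m$. By (C2),

$$P^j=\Big(1-q\sum_{s\le j}\tilde p_s\Big)U+q\sum_{s\le j}Q_s\tag{B.1}$$

is a probability measure whose first term lies between $0$ and $2U$. It depends only on $v_1,\dots,v_{j+1}$. For any $g$ with Fourier coefficients $\hat g(I)$,

$$(P^j-P^{j-1})(g)=q\sum_{|I|\ge m}\beta^{|I|}\hat g(I)\,\bar v_j^I+q\,U\big((p_j-\tilde p_j)g\big).$$

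The vector $\bar v_j$ is independent of $v_{<j}$, and its coordinates are independent, symmetric and bounded by $1$. So the monomials $\bar v_j^I$ are orthogonal, with second moments at most $1$. Each of the two terms above has conditional root mean square at most $q\beta^mU(g^2)^{1/2}$. Hence we may take $\theta_j=2q\beta^m$.

**Step 2: the losses.** Put

$$e_j=\frac{v_j}{\sqrt d},\qquad\chi=\frac tk,\qquad A=\frac{\chi\beta}{8(n+1)},\qquad b=\frac{\beta A}{4(n+1)} .$$

There are three kinds of clients:

- $k$ *anchors*, with $\ell_i=0$;
- $t$ *starters*, with $\ell_i(x)=\frac\beta2(A-\langle e_1,x\rangle)-b$;
- $N-k-t\ge N/4$ *regular* clients, with $\ell_i(x)=\langle z_i,x\rangle/\sqrt d-b$.

All satisfy Assumption 3.1. Let $\mathbf P^j$ be the data law in which the $z_i$ are drawn independently from $P^j$. Condition 5.1 holds by Step 1, with $\nu_i^j=0$ for anchors and starters. The hard instance is drawn from $\mathbf P^n$.

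**Step 3: a good model.** The Gram matrix of $e_1,\dots,e_{n+1}$ has expected squared Frobenius distance at most $(n+1)^2/d$ from the identity. By Markov's inequality, it is at least $I/2$ with probability at least $0.99$. In that case there is a point $x^\circ$, determined by $v$, with

$$\langle e_j,x^\circ\rangle=A\ \text{ for all }j,\qquad\|x^\circ\|^2\le2(n+1)A^2 .$$

The variable $\langle z,x^\circ\rangle$ has mean zero under $U$ and under each $Q_j$. By Hoeffding's inequality and (B.1), a regular client has $\ell_i(x^\circ)>0$ with probability at most

$$3\exp\Big(-\frac{db^2}{2\|x^\circ\|^2}\Big)\le3\exp\Big(-\frac{\beta^2d}{64(n+1)^3}\Big)\le\frac1{100N}.$$

Anchors and starters have $\ell_i(x^\circ)\le0$. Thus, with probability at least $0.98$,

$$\min F_k\le(n+1)A^2 .\tag{B.2}$$

**Step 4: the output is bad.** Read (B.1) as a mixture. Each regular client joins group $j$ with probability $q$, and is then drawn from $Q_j$. Each group has expected size at least $2t$. By Chebyshev's inequality, all groups have at least $t$ members except with probability $2n/t\le0.01$.

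Take the first $t$ members of each group, the $t$ starters, and $k-(n+1)t$ anchors. The group means telescope, so for every $x$,

$$F_k(x)\ge\tfrac12\|x\|^2+\chi\Big[\frac{\beta A}4-\frac\beta2\langle e_{n+1},x\rangle+\langle\zeta,x\rangle\Big].\tag{B.3}$$

Here $\zeta$ is the sum over groups of the centered empirical means of $z_i/\sqrt d$. Given the group memberships, $\mathbb E\|\zeta\|^2\le n/t$. Hence $\|\zeta\|^2\le100n/t$ except with probability $0.01$.

Under $\mathbf P^{n-1}$, the output is independent of $v_{n+1}$. It therefore satisfies $|\langle e_{n+1},\hat x\rangle|\le10\|\hat x\|/\sqrt d$ with probability at least $0.99$. By Theorem 5.1 and (C4), the same event has probability at least $0.89$ under $\mathbf P^n$.

All these events and (B.2) hold together with probability at least $0.85$. Minimizing (B.3) over $\|\hat x\|$ and subtracting (B.2) gives

$$F_k(\hat x)-\min F_k\ge\frac{\chi^2\beta^2}{64(n+1)}-\chi^2\Big(\frac{25\beta^2}d+\frac{100n}t\Big)\ge\frac{\chi^2\beta^2}{128(n+1)},$$

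by (C1) and (C3). Averaging over instances yields a fixed instance with the claimed property. ∎

For the objectives of Remark 5.5, inequality (B.2) is unchanged and (B.3) loses at most $\varepsilon/2$. Both parameter choices below give a gap of at least $2\varepsilon$, so they also prove the remark.

### B.2 Proof of Theorem 5.3

Set

$$n+1=\Big\lfloor\Big(\frac{\beta^2}{1024\varepsilon}\Big)^{1/3}\Big\rfloor\ge2,\qquad t=\Big\lfloor\frac k{n+1}\Big\rfloor,\qquad q=\frac{8t}N,\qquad m=\lceil6s\rceil,$$

where $s=\log k/\log(1/\beta)\ge1$. We have $m\le7s$, $\beta^m\le k^{-6}$ and $k\le d^s$.

- (C1): We have $H\le28s\log d\le4\log N\le d$. The other two inequalities follow from $d\ge(\log N)/\varepsilon$ and $1/\varepsilon\ge1024(n+1)^3/\beta^2$.
- (C2): Since $M\le2ed^m$, we have $2nqM\le32e\,kd^m/N\le d^{9s}/N\le1$.
- (C3): We have $t\ge k/(2(n+1))\ge25/(\varepsilon(n+1))\ge25600(n+1)^2/\beta^2$. The upper bounds on $t$ hold by definition.
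- (C4): We have $N\theta_j=16t\beta^m\le16k^{-5}$, so $3n(N\theta_j)^{2/3}\le1/10$.

Proposition B.1 gives a gap of at least $\beta^2/(512(n+1)^3)\ge2\varepsilon$. Hence at least $n+1$ rounds are needed. ∎

### B.3 Proof of Theorem 5.4

Set

$$m=\lceil24C/c_B\rceil,\qquad n=\lfloor\varepsilon^{-1/(32m)}\rfloor,\qquad\beta=\frac{n^2}{\sqrt d},\qquad q=n^{-4m},\qquad t=\Big\lfloor\frac{qN}8\Big\rfloor .$$

As $\varepsilon\to0$, the integer $m$ is fixed, $n$ grows polynomially in $1/\varepsilon$, and $H$ and $\log N$ grow logarithmically. Also $\beta\le\varepsilon^{1/8}\le q$. For small $\varepsilon$:

- (C1) holds because $\beta^2d=n^4$ and $n^2=o(d)$.
- (C2) holds because $2nqM=4e\,n^{1-2m}H^{m/2}\to0$.
- (C3) holds because $t\ge\varepsilon^{-7/8}/16$, $(n+1)^2/\beta^2=O(\varepsilon^{-1/2})$ and $nq\to0$.
- (C4) holds because $5e^BnN\theta_j^{c_B}\le5e^B\varepsilon^{-1-C+3C}\to0$.

Since $t/k\ge q/16$, the gap is at least $q^2n^4/(2^{15}d(n+1))\ge\varepsilon^{3/4}\ge2\varepsilon$. So at least $n+1\ge\varepsilon^{-1/(32m)}$ rounds are needed. As $m\le25C/c_B$, we may take $c=c_B/800$. ∎

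## C Convergence of AggBall

### C.1 Technical Lemmas

**Lemma C.1 (One-round estimates).** *Suppose all query points have norm $O(1)$, and $k\ge B^{-1/2}\mathrm{poly}(d,T,\log N,1/\gamma,1/\delta)$. With probability $0.99$, a $B$-private protocol answers $T$ adaptive queries for $\nabla S(x)$ and $\Sigma(x)$ with error at most $\delta$, using one round per query.*

*Proof.* Since $1\le k\le N/2$, the threshold lies between $\min_i\ell_i(x)$ and $\max_i\ell_i(x)+\gamma\log N$. This range is contained in a known interval of length $O(\log N)$. Cover that interval by a grid of $n_0$ points with spacing $\gamma\delta_0$, where $\delta_0$ is a small constant times $\gamma\delta$.

For each grid point, client $i$ sends

$$\big(w_i,\ \omega_i,\ w_i\nabla\ell_i,\ \omega_i\nabla\ell_i,\ \omega_i\nabla\ell_i\nabla\ell_i^\top\big),$$

scaled by $\sqrt{B/(5Tn_0)}$. This respects the budget. The server undoes the scaling and divides by $k$. For $k$ as stated, Markov's inequality shows that the noise in all rounds has total norm at most $\delta_0$ with probability $0.99$.

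Moving the threshold by $\gamma\delta_0$ changes each weight by a factor of at most $e^{\delta_0}$. The server picks the grid point whose estimate of $\frac1k\sum_iw_i$ is closest to $1$. At that point, $|\frac1k\sum_iw_i-1|\le4\delta_0$. All weights are decreasing in the threshold, so they differ from the exact weights by at most $4k\delta_0$ in total. Hence all five normalized sums are correct to within $5\delta_0$.

Finally, $\gamma\Sigma=s_2-s_1s_1^\top/s_0$, where $s_0,s_1,s_2$ are the three normalized sums weighted by $\omega_i$. The map $(s_0,s_1)\mapsto s_1s_1^\top/s_0$ is $O(1)$-Lipschitz on the convex cone $\|s_1\|\le s_0$. Projecting the estimates onto this cone gives $\Sigma$ to within $O(\delta_0/\gamma)\le\delta$. ∎

From now on, assume that all estimates have error at most $\delta$. For a center $c$, put $\Psi(x)=S(x)+\frac{K^2}2\|x-c\|^2$.

**Lemma C.2 (Proximal step).** *If $\|c\|=O(1)$, then $\mathrm{Prox}(c)$ returns $x^+$ with $\|\nabla\Psi(x^+)\|^2\le\Delta/(12K)$. It uses $O((1+\|x^+-c\|/r)\log(1/\delta))$ rounds, all at points of norm $O(1)$.*

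*Proof.* Let $\|x'-x\|\le r$. Each loss changes by at most $\gamma$, so the threshold does too. Hence each $\omega_i$ changes by a factor of at most $e^2$. Each gradient changes by at most $\kappa r$. Using $\sum_i\omega_i\le k$ and $\kappa^2r^2/\gamma\le\kappa$, we get

$$\Sigma(x')\preceq2e^2\big(\Sigma(x)+\kappa I\big).$$

Since $K^2\ge\kappa$, the matrices $\Sigma+K^2I$ at $x$ and $x'$ are within a factor $16$ of each other. Also $\Sigma+K^2I\preceq\nabla^2\Psi\preceq3(\Sigma+K^2I)$ everywhere. The estimate $\hat H=\hat\Sigma+K^2I$ is within a factor $2$ of $\Sigma(x)+K^2I$. Therefore, for $\|u\|\le r$,

$$\tfrac1{64}u^\top\hat Hu\le\Psi(x+u)-\Psi(x)-\langle\nabla\Psi(x),u\rangle\le48\,u^\top\hat Hu .\tag{C.1}$$

Let $x_\varrho$ minimize $\Psi$ on the ball of radius $\varrho$ around $c$. Put $\mathcal G=\Psi(x)-\Psi(x_\varrho)$ and $u^\circ=\frac r{2\varrho}(x_\varrho-x)$. Convexity and (C.1) give

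$$\langle\nabla\Psi(x),u^\circ\rangle+\tfrac1{64}u^{\circ\top}\hat Hu^\circ\le-\frac r{2\varrho}\,\mathcal G .$$

Compare the algorithm's step with the feasible step $u^\circ/3072$. By (C.1), the next gap is at most

$$\Big(1-\frac r{6144\varrho}\Big)\mathcal G+2\delta r .$$

The initial gap is at most $S(c)-\min S=O(1)$. So, while $\varrho=O(1)$, the loop ends with gap $O(\delta)$ and $\|x-x_\varrho\|=O(\sqrt\delta)\le r/8$.

If the stopping test passes, $x_\varrho$ is interior and equals the unconstrained minimizer $x_\infty$. The test passes once $\varrho\ge2\|x_\infty-c\|$. Thus the final radius is at most $\max\{r,4\|x_\infty-c\|\}=O(1)$, and summing over the doublings gives the round count.

Finally, $\Psi$ is $O(K^2+1/\gamma)$-smooth. The gradient bound follows by taking $C_0$ large. ∎

### C.2 Proof of Theorem 5.6

The initial gap is at most $1/2$, because $F_k-\frac12\|\cdot\|^2$ is $1$-Lipschitz. Suppose an epoch starts with gap at most $\Delta$. Let $x^\star$ minimize $S$, so that $\|x^\star\|\le1$. Put $D_t=S(x_t)-S(x^\star)$. Then

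$$\tfrac12\|p_0-x^\star\|^2\le D_0\le5\Delta/4 .$$

Let $g_t=K^2(c_t-x_{t+1})=K(p_t-p_{t+1})$. Lemma C.2 gives $\|g_t-\nabla S(x_{t+1})\|^2\le\Delta/(12K)$. Since $S$ is $1$-strongly convex, for every $u$,

$$S(x_{t+1})\le S(u)+\langle g_t,x_{t+1}-u\rangle+\frac\Delta{24K}.$$

Take $u=(1-\frac1K)x_t+\frac1Kx^\star$, so that $x_{t+1}-u=(p_{t+1}-x^\star)/K$. Then

$$D_{t+1}\le\big(1-\tfrac1K\big)D_t+\tfrac12\|p_t-x^\star\|^2-\tfrac12\|p_{t+1}-x^\star\|^2-\tfrac{K^2}2\|x_{t+1}-c_t\|^2+\frac\Delta{24K}.$$

Summing, for every $J\le12K$,

$$D_J+\tfrac12\|p_J-x^\star\|^2+\frac1K\sum_{t<J}D_t+\frac{K^2}2\sum_{t<J}\|x_{t+1}-c_t\|^2\le3\Delta .\tag{C.2}$$

The first two terms show inductively that all centers have norm $O(1)$, as Lemma C.2 requires. The third shows that the average iterate has $S$-gap at most $\Delta/4$, and hence $F_k$-gap at most $\Delta/2$. The fourth gives, by Cauchy–Schwarz,

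$$\sum_{t<12K}\frac{\|x_{t+1}-c_t\|}r\le\sqrt{\frac{72\Delta}{Kr^2}}\le9K .$$

By Lemma C.2, the epoch takes $O(K\log(1/\delta))$ rounds. Since

$$\Delta/r^2=\max\{16\log^2(eN)/\Delta,\ 4\kappa\log(eN)\},$$

summing over epochs gives $T=\tilde O(\sqrt\kappa+\varepsilon^{-1/3})$.

Stop the protocol after this many rounds in every execution, so that the privacy budget always holds. For large $C_1$, Lemma C.1 applies, and the output is $\varepsilon$-optimal with probability at least $0.99$. ∎
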